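\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{SLOPE under Gaussian Design: A Short Proof of the Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Lu determined the limiting joint empirical distribution of the SLOPE estimate and the true signal, for a Gaussian design whose two dimensions grow proportionally. We give a short, self-contained proof of their theorem, including existence and uniqueness for its fixed-point equations. The proof uses neither Gordon's inequality nor approximate message passing. Its core is a finite-dimensional inequality: the law of the minimizer of a Gaussian least squares problem with $m$ rows and a convex penalty is at most $4\sqrt m$ times the law of the minimizer of an auxiliary problem containing only a Gaussian vector. This inequality follows from a change of variables and the expansion of one determinant. What remains is a single convex problem in $L^2$, whose optimality condition is the fixed-point system.
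\end{abstract}

\section{Introduction}

\subsection{Motivation and Problem Setup}
Consider the linear model $\bm y=\bm A\bm\beta+\bm w$, with design $\bm A\in\R^{n\times p}$, signal $\bm\beta$ and noise $\bm w$. For weights $0\le\lambda_1\le\dots\le\lambda_p$, the SLOPE estimator \cite{bogdan15} is
\begin{equation}\label{eq:slope}
\widehat{\bm\beta}\in\argmin_{\bm b}\ \tfrac12\|\bm y-\bm A\bm b\|^2+J_{\bm\lambda}(\bm b),
\qquad J_{\bm\lambda}(\bm b)=\sum_{i=1}^p\lambda_i|b|_{(i)},
\end{equation}
where $|b|_{(1)}\le\dots\le|b|_{(p)}$ are the sorted magnitudes of the entries of $\bm b$. Equal weights give the LASSO.

Hu and Lu \cite[Theorem 1]{hulu} proved that, for Gaussian $\bm A$ and $n/p\to\delta$, the pairs $(\hat\beta_i,\beta_i)$ behave as if $\hat\beta_i$ were obtained by applying a scalar function to $\beta_i$ plus Gaussian noise. Two equations determine the function and the noise level.

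Their proof rests on the convex Gaussian min-max theorem (CGMT), which compares the \emph{optimal values} of two random problems. To extract information about the minimizer, they compare constrained versions of these problems, prove that the estimator is bounded, and establish local strong convexity. To obtain the two equations, they prove that a limiting Moreau envelope is differentiable and analyze a scalar saddle-point problem. We show that these steps, and the CGMT itself, can be avoided.

\subsection{Main Contributions}
\subsubsection{Comparison of minimizers}
We compare the \emph{laws of the two minimizers} directly, on every Borel set (Proposition \ref{prop:comp}). At a fixed point of $\R^p$, the gradients of the two random losses have the same form, and differ only in the law of one scalar. The expected Jacobians are nonnegative combinations of the same minors. Comparing their coefficients comes down to the fact that a Poisson probability is at most one.

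\subsubsection{A short proof of the exact characterization}
A rotation moves all the noise into one observation, which we absorb into the penalty. The comparison then replaces \eqref{eq:slope} by a problem with two Gaussian vectors, whose limit is one convex functional on $L^2$. This gives the theorem of \cite{hulu} in full, with exponentially small failure probability (Theorem \ref{thm:main}).

Besides basic measure theory and convex analysis, we use only Stirling's formula, Rademacher's theorem, the Hardy--Littlewood rearrangement inequality, Stein's lemma, Gaussian concentration and the usual description of Wasserstein convergence. No earlier result on the asymptotics of SLOPE, or on its proximal operator, is used.

\subsection{Related Work}
\subsubsection{Existing proofs}
The LASSO case is due to Bayati and Montanari \cite{bayati}, who used approximate message passing. Bu, Klusowski, Rush and Su \cite{bu} extended that route to SLOPE. The CGMT \cite{stojnic,toh} derives from Gordon's inequality \cite{gordon}, and \cite{hulu} applies it along the lines of Miolane and Montanari \cite{miolane}. Wang, Weng and Maleki \cite{wang} use it for the mean square error of SLOPE. Celentano \cite{celentano} uses it for all symmetric convex penalties, assuming that the fixed-point equations have a solution.

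\subsubsection{Borrowed ideas}
Our auxiliary loss is the one that the CGMT suggests. Solving fixed-point equations through a convex problem in a Hilbert space is an idea of Montanari, Ruan, Sohn and Yan \cite{mrsy} and of Celentano, Montanari and Wei \cite{cmw}, developed further by Bellec and Koriyama \cite{bellec}. Our functional \eqref{eq:limit} is a variant of the LASSO functional in \cite{cmw}. Lifting a symmetric penalty to $L^2$, and embedding vectors there by optimal couplings, comes from \cite{celentano}. The proof of Proposition \ref{prop:prox} is a continuous form of the coordinate-swapping argument in \cite{bogdan13}. Uniqueness of SLOPE for generic designs is also known \cite{schneider}.

\subsubsection{The Kac--Rice approach}
Our change of variables is an elementary case of the Kac--Rice formula. Zhou \cite{zhou} used a related one for the LASSO with a fixed design. Maillard, Ben Arous and Biroli \cite{maillard} applied Kac--Rice to empirical risks. Closest in method is the work of Asgari, Montanari and Saeed \cite{asgari}, who derive sharp asymptotics for smooth convex problems by computing an exponential rate with random matrix theory. We never evaluate the Kac--Rice integrand, but only bound it by that of a second problem. The bound does not depend on the penalty, so it passes to nonsmooth penalties. A different Gaussian comparison for solutions, aimed at training dynamics, is given by Panahi \cite{panahi}. To our knowledge, Proposition \ref{prop:comp} is new.

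\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max(x,0)$. Scalar functions act on vectors entrywise. A vector or matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. The law and quantile function of a random variable $X$ are $\mu_X$ and $F_X^{-1}$. The empirical law of the entries of $\bm x$ is $\mu_{\bm x}$, and joint laws carry several subscripts.

The Wasserstein-2 distance is $W_2$. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. It implies convergence of the integrals of all continuous functions of at most quadratic growth \cite[Theorem 7.12]{villani}. On $\R$, the distance $W_2$ is the $L^2$ distance between quantile functions \cite[Theorem 2.18]{villani}.

\subsection{Asymptotic Setting}
The integer $n$ and the deterministic vectors $\bm\beta,\bm w,\bm\lambda$ depend on $p$, and $n/p\to\delta\in(0,\infty)$. Limiting random variables live on $[0,1]$ with Lebesgue measure. We equip $L^2=L^2([0,1])$ with
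\[
\ip XY=\delta^{-1}\E[XY],\qquad \|X\|_\delta=\ip XX^{1/2}.
\]
Subdifferentials on $L^2$ refer to this inner product.

\subsection{Paper Outline}
Sec.~\ref{sec:prox} defines the limiting scalar function. Sec.~\ref{sec:comp} states the comparison inequality, and Sec.~\ref{sec:char} states the main theorem. The proofs are in Sec.~\ref{sec:proofs}, with two routine lemmas proved in the Appendix. Sec.~\ref{sec:end} concludes.

\section{Proximal Problem and Limiting Scalar Function}\label{sec:prox}
Let $Y$ and $\Lambda\ge0$ have finite second moments, and let $\tau>0$. Let $\mathcal I$ be the set of odd, non-decreasing, 1-Lipschitz functions on $\R$. As in \cite{hulu}, the \emph{limiting scalar function} $\eta=\eta(\cdot\,;\mu_Y,\mu_{\tau\Lambda})$ is the solution of
\begin{equation}\label{eq:eta}
\min_{g\in\mathcal I}\ \frac1{2\tau}\E\big[(Y-g(Y))^2\big]+\int_0^1F_\Lambda^{-1}(u)F_{|g(Y)|}^{-1}(u)\,du .
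\end{equation}
All we need about $\eta$ is that it computes the proximal operator on $L^2$ of
\[
\J(X)=\frac1\delta\int_0^1F_\Lambda^{-1}(u)F_{|X|}^{-1}(u)\,du .
\]

\begin{prop}\label{prop:prox}
The functional $\J$ is a continuous seminorm on $L^2$, and
\begin{equation}\label{eq:lower}
\J(X)\ge\delta^{-1}\,\E\Lambda\;\E|X|.
\end{equation}
For every $Y\in L^2$, problem \eqref{eq:eta} has a solution $\eta$, unique $\mu_Y$-almost everywhere. For $X\in L^2$,
\begin{equation}\label{eq:prox}
X=\eta(Y)\iff (Y-X)/\tau\in\partial\J(X).
\end{equation}
\end{prop}

The proof is in Sec.~\ref{sec:proofprox}.

\section{Comparison of Minimizers}\label{sec:comp}
Let $m\ge1$, and let $\bm G\in\R^{m\times p}$ and $\bm h\in\R^p$ be standard Gaussian. Define the convex losses
\[
Q(\bm v)=\tfrac12\|\bm G\bm v\|^2,\qquad
\widetilde Q(\bm v)=\tfrac12\big(\sqrt m\,\|\bm v\|-\bm h^\top\bm v\big)_+^2 .
\]

\begin{prop}\label{prop:comp}
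Let $f:\R^p\to\R$ be convex with a unique minimizer. Almost surely, $Q+f$ and $\widetilde Q+f$ have unique minimizers $\widehat{\bm v}$ and $\widetilde{\bm v}$. For every Borel set $E\subseteq\R^p$,
\begin{equation}\label{eq:comp}
\P(\widehat{\bm v}\in E)\le4\sqrt m\ \P(\widetilde{\bm v}\in E).
\end{equation}
\end{prop}

The proof is in Sec.~\ref{sec:proofcomp}. The scalar case shows part of the mechanism.

\begin{example}
Let $m=p=1$, and let $f$ have a positive minimizer. Both problems then reduce to minimizing $\frac12t^2v^2+f(v)$ over $v\ge0$, with $t=|G|$ in the first and $t=(1-h)_+$ in the second. On $t>0$, the ratio of the two densities is $2e^{1/2-t}<4$.
\end{example}

\section{Asymptotic Characterization of SLOPE}\label{sec:char}
\subsection{Technical Assumptions}
\begin{enumerate}[label=(A.\arabic*)]
\item\label{a1} $n/p\to\delta\in(0,\infty)$, and the entries of $\bm A$ are i.i.d.\ $\mathcal N(0,1/n)$.
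\item $\mu_{\bm\beta}\to\mu_B$ and $\mu_{\bm\lambda}\to\mu_\Lambda$ in $W_2$, and $\|\bm w\|^2/n\to\sigma_w^2$, where $0<\sigma_w<\infty$.
\item\label{a3} If $\delta\le1$, then $\P(\Lambda\ne0)>0$.
\end{enumerate}
These are implied by the assumptions of \cite{hulu}. That paper also requires convergence of $\mu_{\bm w}$ and of the sparsity level, which we do not need.

\subsection{Asymptotic Performance of Estimation}
Call $\psi:\R^2\to\R$ \emph{pseudo-Lipschitz} if, for some $C$ and all $\bm x,\bm x'$, we have $|\psi(\bm x)-\psi(\bm x')|\le C(1+\|\bm x\|+\|\bm x'\|)\|\bm x-\bm x'\|$.

\begin{thm}\label{thm:main}
Assume \ref{a1}--\ref{a3}, and let $B\sim\mu_B$ and $H\sim\mathcal N(0,1)$ be independent. With $Y=B+\sigma H$ and $\eta=\eta(\cdot\,;\mu_Y,\mu_{\tau\Lambda})$, the equations
\begin{align}
\sigma^2&=\sigma_w^2+\delta^{-1}\E\big[(\eta(Y)-B)^2\big],\label{eq:fp1}\\
1&=\tau\big[1-\delta^{-1}\E\,\eta'(Y)\big]\label{eq:fp2}
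\end{align}
have exactly one solution $(\sigma_*,\tau_*)\in(0,\infty)^2$. Let $Y_*$ and $\eta_*$ correspond to this solution. Then, for every pseudo-Lipschitz $\psi$,
\begin{equation}\label{eq:main}
\frac1p\sum_{i=1}^p\psi(\hat\beta_i,\beta_i)\ \xrightarrow{\ \P\ }\ \E\,\psi\big(\eta_*(Y_*),B\big).
\end{equation}
More precisely, let $\mu_*$ be the law of $(\eta_*(Y_*),B)$. For each $\nu>0$ there is $c>0$ such that, for all large $p$, the estimator is almost surely unique and
\begin{equation}\label{eq:exp}
\P\big(W_2(\mu_{\widehat{\bm\beta},\bm\beta},\mu_*)>\nu\big)\le e^{-cp}.
\end{equation}
\end{thm}

The proof is in Sec.~\ref{sec:proofmain}. Taking $\psi(x,b)=(x-b)^2$ shows that the mean square error tends to $\delta(\sigma_*^2-\sigma_w^2)$.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Limiting Scalar Function}\label{sec:proofprox}
We prove Proposition \ref{prop:prox}. The Hardy--Littlewood inequality says that, for given marginals, the expectation of a product is largest under the comonotone coupling. Hence $\J(X)=\sup\{\ip{S}{|X|}:S\sim\mu_\Lambda\}$, which is a seminorm. It is continuous by Cauchy--Schwarz. Since both quantile functions are non-decreasing, \eqref{eq:lower} is Chebyshev's integral inequality.

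The strongly convex functional $X\mapsto\frac1{2\tau}\|Y-X\|_\delta^2+\J(X)$ therefore has a unique minimizer $X$, characterized by $(Y-X)/\tau\in\partial\J(X)$. Its value at $g(Y)$ is $\delta^{-1}$ times the objective of \eqref{eq:eta}. So it suffices to show that $X=g(Y)$ for some $g\in\mathcal I$.

Let $\Gamma$ be the support of $\mu_{Y,X}$. Fix $(y,x),(y',x')\in\Gamma$, a sign $s\in\{\pm1\}$ and $\varepsilon>0$. Choose disjoint sets $D,D'\subset[0,1]$ of equal positive measure, on which $(Y,X)$ is within $\varepsilon$ of $(y,x)$ and $(y',x')$, respectively. Let $T$ be a measure-preserving involution exchanging $D$ and $D'$, up to null sets. Put $RZ=s\,Z\circ T$ on $D\cup D'$, and $RZ=Z$ elsewhere.

The map $R$ is an orthogonal transformation of $L^2$ that preserves $\J$, so $R(Y-X)/\tau\in\partial\J(RX)$. Monotonicity of $\partial\J$ gives
\[
\E\big[(X-RX)^2\big]\le\E\big[(X-RX)(Y-RY)\big].
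\]
Divide by the measure of $D\cup D'$ and let $\varepsilon\to0$ to get
\[
(x-sx')^2\le(x-sx')(y-sy').
\]
Thus $\Gamma\cup(-\Gamma)$ is the graph of an odd, non-decreasing, 1-Lipschitz function on a closed symmetric subset of $\R$. Extend it linearly across the bounded gaps and by constants on the unbounded ones. The result is the required $g$. \hfill\IEEEQED

\subsection{Comparison of Minimizers}\label{sec:proofcomp}
We prove Proposition \ref{prop:comp}.

\subsubsection{Preliminary facts}
The next two lemmas are proved in the Appendix.

\begin{lem}\label{lem:kkt}
On a Hilbert space, let $f$ be continuous and convex, and let $q(v)=a\|v\|-\ip hv$ with $a>0$. Write $\theta=q(v)_+$. Then $v$ minimizes $\frac12q_+^2+f$ if and only if
\[
\theta\,\big(h-a\,v/\|v\|\big)\in\partial f(v),
\]
where the left side means $0$ if $\theta=0$. A minimizer with $\theta>0$ is the only minimizer.
\end{lem}

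\begin{lem}\label{lem:unique}
In Proposition \ref{prop:comp}, both minimizers exist and are almost surely unique.
\end{lem}

\subsubsection{A determinant inequality}
Let $\phi$ be the standard normal density. Let
\[
\chi_m(t)=\frac{t^{m-1}e^{-t^2/2}}{2^{m/2-1}\Gamma(m/2)},\qquad t>0,
\]
be the density of the norm of a standard Gaussian vector in $\R^m$. With $\bm G'\in\R^{(m-1)\times(p-1)}$ standard Gaussian, define the $p\times p$ matrices
\[
\bm W=\begin{pmatrix}0&0\\0&\bm G'^\top\bm G'\end{pmatrix},\qquad
\bm P=\begin{pmatrix}0&0\\0&\bm I_{p-1}\end{pmatrix}.
\]

\begin{lem}\label{lem:det}
For every positive semidefinite $\bm M\in\R^{p\times p}$ and every $t>0$,
\[
\chi_m(t)\,\E\det(\bm M+\bm W)\le4\sqrt m\ \phi(t-\sqrt m)\,\det(\bm M+\sqrt m\,t\bm P).
\]
\end{lem}

\begin{IEEEproof}
Expand in minors:
\[
\det(\bm M+\bm W)=\sum_{|S|=|T|}\pm\det\bm W_{S,T}\,\det\bm M_{S^c,T^c}.
\]
Only $S,T\subseteq\{2,\dots,p\}$ contribute, and the sign is $+$ when $S=T$. If $S\ne T$, negating a column of $\bm G'$ indexed by $S\setminus T$ negates $\det\bm W_{S,T}$, so this minor has mean zero.

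If $|S|=k$, then $\det\bm W_{S,S}$ is the Gram determinant of $k$ independent standard Gaussian vectors in $\R^{m-1}$. It vanishes for $k\ge m$. For $k<m$, Gram--Schmidt writes it as a product of independent chi-square variables with $m-1,\dots,m-k$ degrees of freedom. Put $r=\sqrt m\,t$ and
\[
a_k=\sum_{S\subseteq\{2,\dots,p\},\ |S|=k}\det\bm M_{S^c,S^c}\ \ge0 .
\]
Then
\[
\E\det(\bm M+\bm W)=\sum_{k<m}a_k\frac{(m-1)!}{(m-1-k)!},
\qquad
\det(\bm M+r\bm P)=\sum_{k\ge0}a_kr^k .
\]
We compare the coefficients of $a_k$. For $k<m$,
\[
\frac{\chi_m(t)\,(m-1)!/(m-1-k)!}{\phi(t-\sqrt m)\,r^k}
=\frac{\sqrt{2\pi}\,e^{m/2}\,\Gamma(m)}{m^{(m-1)/2}\,2^{m/2-1}\,\Gamma(m/2)}
\cdot\frac{e^{-r}r^{m-1-k}}{(m-1-k)!}.
\]
The second factor is a Poisson probability, so it is at most $1$. Stirling's formula states that $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\rho(x)}$ with $0<\rho(x)<1/(12x)$. Hence the first factor equals $2\sqrt{\pi m}\,e^{\rho(m)-\rho(m/2)}$, which is less than $4\sqrt m$.
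\end{IEEEproof}

\subsubsection{Smooth penalties with a random tilt}
Suppose first that $f$ is smooth and strongly convex. Let $\bm\xi$ be a random vector with a density $\kappa$, independent of $\bm G$ and $\bm h$. We prove \eqref{eq:comp} for the penalty $f(\bm v)-\bm\xi^\top\bm v$.

The maps $F=\nabla(Q+f)$ and $\widetilde F=\nabla(\widetilde Q+f)$ are bijections of $\R^p$, and the two minimizers are $F^{-1}(\bm\xi)$ and $\widetilde F^{-1}(\bm\xi)$. The map $F$ is smooth everywhere. The map $\widetilde F$ is smooth on the open set $\{q>0\}$, where $q(\bm v)=\sqrt m\|\bm v\|-\bm h^\top\bm v$. Change variables in the integral over $\bm\xi$, and then average over $\bm G$ or $\bm h$:
\begin{align}
\P\big(F^{-1}(\bm\xi)\in E\big)&=\int_E\E\big[\kappa(F(\bm v))\det\nabla F(\bm v)\big]\,d\bm v,\label{eq:cv1}\\
\P\big(\widetilde F^{-1}(\bm\xi)\in E\big)&\ge\int_E\E\big[\mathbf 1_{q(\bm v)>0}\,\kappa(\widetilde F(\bm v))\det\nabla\widetilde F(\bm v)\big]\,d\bm v.\label{eq:cv2}
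\end{align}
We compare the integrands at a fixed $\bm v\ne\bm0$, in an orthonormal basis whose first vector is $\bm v/\|\bm v\|$.

For $Q$, multiply $\bm G$ on the left by an orthogonal matrix, depending only on its first column, that sends this column to $(t,0,\dots,0)^\top$ with $t>0$. Then $t$ has density $\chi_m$, and the other columns remain standard Gaussian and independent of $t$. Write the new first row as $\bm z=(t,\bm z')$, and call the lower right block $\bm G'$. We obtain
\begin{equation}\label{eq:jet1}
\nabla Q(\bm v)=\|\bm v\|\,t\,\bm z,\qquad \nabla^2Q(\bm v)=\bm z\bm z^\top+\bm W .
\end{equation}

For $\widetilde Q$, put $\bm z=\nabla q(\bm v)=\sqrt m\,\bm v/\|\bm v\|-\bm h=(t,\bm z')$. Now $t$ has density $\phi(t-\sqrt m)$, and $\bm z'$ is again standard Gaussian and independent of $t$. We have $q(\bm v)=\|\bm v\|t$ and $\nabla^2q(\bm v)=\sqrt m\,\bm P/\|\bm v\|$. So, on $\{t>0\}$,
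\begin{equation}\label{eq:jet2}
\nabla\widetilde Q(\bm v)=\|\bm v\|\,t\,\bm z,\qquad \nabla^2\widetilde Q(\bm v)=\bm z\bm z^\top+\sqrt m\,t\bm P .
\end{equation}

Set $\bm M=\bm z\bm z^\top+\nabla^2f(\bm v)$. By \eqref{eq:jet1} and \eqref{eq:jet2}, the integrands in \eqref{eq:cv1} and \eqref{eq:cv2} are, respectively,
\begin{align*}
&\E_{\bm z'}\int_0^\infty\kappa\big(\|\bm v\|t\bm z+\nabla f(\bm v)\big)\ \chi_m(t)\,\E_{\bm W}\det(\bm M+\bm W)\,dt,\\
&\E_{\bm z'}\int_0^\infty\kappa\big(\|\bm v\|t\bm z+\nabla f(\bm v)\big)\ \phi(t-\sqrt m)\det(\bm M+\sqrt m\,t\bm P)\,dt .
\end{align*}
By Lemma \ref{lem:det}, the first is at most $4\sqrt m$ times the second, as required.

\subsubsection{General penalties}
Let $\bm\xi$ have a smooth, compactly supported density $\kappa$. The previous step applies to
\[
f_\varepsilon(\bm v)=\int f(\bm v+\varepsilon\bm x)\kappa(\bm x)\,d\bm x+\varepsilon\|\bm v\|^2-\varepsilon\,\bm\xi^\top\bm v,
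\]
which tends to $f$ locally uniformly as $\varepsilon\to0$. If convex functions converge locally uniformly to one with a unique minimizer, their minimizers converge to it. Indeed, on any sphere around that point they eventually exceed their value at the center.

By Lemma \ref{lem:unique}, the minimizers of $Q+f_\varepsilon$ and $\widetilde Q+f_\varepsilon$ thus converge almost surely to $\widehat{\bm v}$ and $\widetilde{\bm v}$. Dominated convergence gives $\E g(\widehat{\bm v})\le4\sqrt m\,\E g(\widetilde{\bm v})$ for all bounded continuous $g\ge0$. This implies \eqref{eq:comp}. \hfill\IEEEQED

\subsection{Asymptotic Estimation Performance}\label{sec:proofmain}
We prove Theorem \ref{thm:main}.

\subsubsection{Reduction to an auxiliary problem}
We may assume $\bm\lambda\ne\bm0$. This holds for large $p$ unless $\Lambda=0$ almost surely. In that case $\delta>1$, so for large $p$ the matrix $\bm A$ is almost surely injective, and $\widehat{\bm\beta}$ is unique and continuous in $\bm\lambda$. We then replace $\bm\lambda=\bm0$ by equal weights in $(0,1/p)$, so small that $\widehat{\bm\beta}$ moves by at most $1$ with probability at least $1-e^{-p}$. This affects neither the assumptions nor the conclusion.

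The law of $\bm A$ is invariant under rotations of $\R^n$, so we may also assume $\bm w=(0,\dots,0,\|\bm w\|)^\top$. Let $\bm G$ consist of the first $n-1$ rows of $\sqrt n\bm A$, and let $\bm h_2^\top$ be its last row. In the variable $\bm v=\bm b-\bm\beta$, the objective of \eqref{eq:slope} multiplied by $n$ is
\[
\tfrac12\|\bm G\bm v\|^2+f(\bm v),\qquad
f(\bm v)=\tfrac12\big(\sqrt n\|\bm w\|-\bm h_2^\top\bm v\big)^2+nJ_{\bm\lambda}(\bm\beta+\bm v).
\]

For almost every $\bm h_2$, the function $f$ has a unique minimizer. To see this, note that $J_{\bm\lambda}$ is a norm and a maximum of finitely many linear functions. Thus $f$ is coercive and the unit ball of $J_{\bm\lambda}$ is a polytope. By strict convexity of the square, all minimizers $\bm b=\bm\beta+\bm v$ lie on one hyperplane $\bm h_2^\top\bm b=s$, where they minimize $J_{\bm\lambda}$. If $s=0$, then $\bm b=\bm0$. Otherwise $\bm b/J_{\bm\lambda}(\bm b)$ maximizes $\bm x\mapsto s\,\bm h_2^\top\bm x$ over the polytope. This determines $\bm b$, because $\bm h_2^\top\bm x$ almost surely takes distinct values at the vertices.

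Apply Proposition \ref{prop:comp} conditionally on $\bm h_2$, with $m=n-1$. It shows that $\widehat{\bm\beta}$ is almost surely unique and that, for every Borel set $E$,
\begin{equation}\label{eq:transfer}
\P(\widehat{\bm\beta}-\bm\beta\in E)\le4\sqrt n\ \P(\widetilde{\bm v}\in E).
\end{equation}
Here, with $\bm h_1$ standard Gaussian and independent of $\bm h_2$, the vector $\widetilde{\bm v}$ minimizes $L_p=(\widetilde Q+f)/n^2$, that is,
\[
L_p(\bm v)=\frac12\Big(\frac{\sqrt{n-1}\,\|\bm v\|}n-\frac{\bm h_1^\top\bm v}n\Big)_+^2
+\frac12\Big(\frac{\|\bm w\|}{\sqrt n}-\frac{\bm h_2^\top\bm v}n\Big)^2
+\frac{J_{\bm\lambda}(\bm\beta+\bm v)}n .
\]

\subsubsection{The limiting problem}
Realize on $[0,1]$ independent variables $B\sim\mu_B$, $H_1,H_2\sim\mathcal N(0,1)$ and a uniform variable $U$. The limiting form of $L_p$ is the continuous convex functional
\begin{equation}\label{eq:limit}
\LL(V)=\tfrac12\big(\|V\|_\delta-\ip{H_1}V\big)_+^2+\tfrac12\big(\sigma_w-\ip{H_2}V\big)^2+\J(B+V),\qquad V\in L^2 .
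\end{equation}

\begin{lem}\label{lem:limit}
(a) The functional $\LL$ has a unique minimizer $V_*$, and every minimizing sequence converges to $V_*$ in $L^2$.

(b) Equations \eqref{eq:fp1}--\eqref{eq:fp2} have a unique solution in $(0,\infty)^2$. With $\alpha_*=(\sigma_*^2-\sigma_w^2)^{1/2}$, we have
\[
B+V_*=\eta_*(B+\alpha_*H_1+\sigma_wH_2).
\]
In particular, $(B+V_*,B)$ has law $\mu_*$.
\end{lem}

\begin{IEEEproof}
For $V\in L^2$, write $\theta_1=(\|V\|_\delta-\ip{H_1}V)_+$ and $\theta_2=\sigma_w-\ip{H_2}V$. By Lemma \ref{lem:kkt}, $V$ is a minimizer if and only if
\begin{equation}\label{eq:kkt}
\theta_1H_1+\theta_2H_2-\theta_1V/\|V\|_\delta\in\partial\J(B+V).
\end{equation}

\emph{Existence.} We check that the sublevel sets of $\LL$ are bounded. If $\E\Lambda=0$, then $\delta>1$ and
\begin{equation}\label{eq:ols}
\theta_1\ge(1-\delta^{-1/2})\|V\|_\delta,
\end{equation}
which suffices. If $\E\Lambda>0$, then by \eqref{eq:lower} both $\E|V|$ and $\theta_1$ are bounded on a sublevel set. Choose $K$ with $\|H_1\mathbf 1_{|H_1|>K}\|_\delta\le\frac12$. Then
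\[
\|V\|_\delta\le\theta_1+\ip{H_1}V\le\theta_1+K\delta^{-1}\E|V|+\tfrac12\|V\|_\delta,
\]
so $\|V\|_\delta$ is bounded too. Since $\LL$ is weakly lower semicontinuous, it has a minimizer.

\emph{Uniqueness.} By Lemma \ref{lem:kkt}, it is enough to show that a minimizer $V$ with $\theta_1=0$ is zero. If $\E\Lambda=0$, this follows from \eqref{eq:ols}. Let $\E\Lambda>0$ and $X=B+V$, so that $\theta_2H_2\in\partial\J(X)$. If $\theta_2=0$, then $X$ minimizes $\J$, and $X=0$ by \eqref{eq:lower}.

If $\theta_2\ne0$, apply \eqref{eq:prox} with $\tau=1$ and $Y=X+\theta_2H_2$. It gives $X=\eta(Y)$ and $\theta_2H_2=Y-\eta(Y)$. The function $y\mapsto y-\eta(y)$ is non-decreasing, so only countably many of its values are taken more than once. As $H_2$ has no atoms, $Y$ and $X$ are almost surely functions of $H_2$. In both cases $V=X-B$ is independent of $H_1$. Hence $\ip{H_1}V=0$ and $\|V\|_\delta=\theta_1=0$.

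This also shows that, at $V_*$, we have $\theta_1=\|V_*\|_\delta-\ip{H_1}{V_*}$, with $\theta_1>0$ unless $V_*=0$.

\emph{Minimizing sequences.} A minimizing sequence $V_k$ is bounded and its weak limit points are minimizers, so $V_k\to V_*$ weakly. Along it, the second term of \eqref{eq:limit} converges to its value at $V_*$, and the third has lower limit at least $\J(B+V_*)$. The first term therefore satisfies
\[
\limsup_k\big(\|V_k\|_\delta-\ip{H_1}{V_k}\big)\le\|V_*\|_\delta-\ip{H_1}{V_*}.
\]
Thus $\limsup_k\|V_k\|_\delta\le\|V_*\|_\delta$, and the convergence is strong. This proves (a).

For (b) we use Stein's lemma in the following form. If $Y=B+a_1H_1+a_2H_2$ with $(a_1,a_2)\ne(0,0)$, and $\eta$ is Lipschitz, then
\begin{equation}\label{eq:stein}
\ip{H_i}{\eta(Y)-B}=a_i\zeta\quad(i=1,2),\qquad \zeta:=\delta^{-1}\E\,\eta'(Y).
\end{equation}

\emph{The minimizer gives a solution.} Evaluate $\theta_1,\theta_2$ at $V_*$. They are not both zero, since $V_*=0$ gives $\theta_2=\sigma_w$. Set $\tau=\|V_*\|_\delta/\theta_1$ if $V_*\ne0$, and $\tau=1$ otherwise. In both cases $\tau\theta_1=\|V_*\|_\delta$. Put $Y=B+\tau\theta_1H_1+\tau\theta_2H_2$. By \eqref{eq:prox}, condition \eqref{eq:kkt} says that $B+V_*=\eta(Y;\mu_Y,\mu_{\tau\Lambda})$. Substituting \eqref{eq:stein} into the formulas for $\theta_1$ and $\theta_2$ gives
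\[
\theta_1(1+\tau\zeta)=\tau\theta_1,\qquad\theta_2(1+\tau\zeta)=\sigma_w .
\]
So $1+\tau\zeta=\tau$, by the first identity if $V_*\ne0$ and by the second if $V_*=0$. This is \eqref{eq:fp2}. It follows that $\tau\theta_2=\sigma_w$. The Gaussian variable $Y-B$ thus has variance $\sigma^2=\|V_*\|_\delta^2+\sigma_w^2$, which is \eqref{eq:fp1}.

\emph{Every solution gives the minimizer.} Let $(\sigma,\tau)$ be a solution. Put $\alpha=(\sigma^2-\sigma_w^2)^{1/2}$, $Y=B+\alpha H_1+\sigma_wH_2$ and $V=\eta(Y)-B$. Then $\|V\|_\delta=\alpha$ by \eqref{eq:fp1}. By \eqref{eq:stein} and \eqref{eq:fp2}, $\theta_1=\alpha/\tau$ and $\theta_2=\sigma_w/\tau$. The left side of \eqref{eq:kkt} is therefore $(Y-\eta(Y))/\tau$, so \eqref{eq:kkt} holds by \eqref{eq:prox}. Hence $V=V_*$. This determines both $\sigma^2=\sigma_w^2+\|V_*\|_\delta^2$ and $\tau=\sigma_w/\theta_2$.
\end{IEEEproof}

\subsubsection{Taking the limit of the auxiliary problem}
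The next lemma is deterministic. For $\bm h_1,\bm h_2\in\R^p$, put
\[
d_p=W_2\big(\mu_{\bm\beta,\bm h_1,\bm h_2},\ \mu_{B,H_1,H_2}\big).
\]

\begin{lem}\label{lem:conv}
For each $\nu>0$ there are $\varepsilon>0$ and $p_0$ with the following property. If $p\ge p_0$ and $d_p\le\varepsilon$, then every minimizer $\widetilde{\bm v}$ of $L_p$ satisfies $W_2(\mu_{\bm\beta+\widetilde{\bm v},\bm\beta},\mu_*)\le\nu$.
\end{lem}

\begin{IEEEproof}
It suffices to show that this distance tends to zero along any sequence with $p\to\infty$ and $d_p\to0$. Using $U$ to realize an optimal coupling, choose a random index $N=N_p$ on $[0,1]$, uniform on $\{1,\dots,p\}$, such that
\[
(\beta_N,h_{1,N},h_{2,N})\to(B,H_1,H_2)\quad\text{in }L^2 .
\]
Each $\bm v\in\R^p$ defines an element $v_N\in L^2$, and
\[
\frac{\bm u^\top\bm v}n=\frac{p\delta}n\ip{u_N}{v_N},\qquad
\frac{J_{\bm\lambda}(\bm v)}n=\frac pn\int_0^1F^{-1}_{\lambda_N}(s)F^{-1}_{|v_N|}(s)\,ds .
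\]
We have $p\delta/n\to1$, $\|\bm w\|/\sqrt n\to\sigma_w$ and $F^{-1}_{\lambda_N}\to F^{-1}_\Lambda$ in $L^2$. Cauchy--Schwarz and the Lipschitz continuity of $\J$ then give, for every $K$,
\begin{equation}\label{eq:unif}
\sup\big\{|L_p(\bm v)-\LL(v_N)|:\ \bm v\in\R^p,\ \|v_N\|_\delta\le K\big\}\to0 .
\end{equation}

Let $\bm v^\circ=\eta_*(\bm\beta+\alpha_*\bm h_1+\sigma_w\bm h_2)-\bm\beta$. Since $\eta_*$ is Lipschitz, Lemma \ref{lem:limit}(b) gives $v_N^\circ\to V_*$. So $L_p(\bm v^\circ)\to\LL(V_*)$.

Suppose that $\|\widetilde v_N-v_N^\circ\|_\delta\ge r>0$ along a subsequence. Take $\bm u$ on the segment from $\bm v^\circ$ to $\widetilde{\bm v}$ with $\|u_N-v_N^\circ\|_\delta=r$. By convexity, $L_p(\bm u)\le L_p(\bm v^\circ)$. By \eqref{eq:unif}, $u_N$ is then a minimizing sequence for $\LL$. But $\|u_N-V_*\|_\delta\to r$, which contradicts Lemma \ref{lem:limit}(a).

Hence $(\beta_N+\widetilde v_N,\beta_N)\to(B+V_*,B)$ in $L^2$. These pairs have laws $\mu_{\bm\beta+\widetilde{\bm v},\bm\beta}$ and $\mu_*$.
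\end{IEEEproof}

\subsubsection{Completing the proof}
Existence and uniqueness of $(\sigma_*,\tau_*)$ is Lemma \ref{lem:limit}(b). Now let $\bm h_1,\bm h_2$ be independent and standard Gaussian again.

For bounded continuous $g$, the average $\frac1p\sum_ig(\beta_i,h_{1,i},h_{2,i})$ has variance $O(1/p)$, and its mean tends to $\E g(B,H_1,H_2)$. Countably many such $g$ determine weak convergence, and the empirical second moments converge in probability. Therefore $d_p\to0$ in probability, and its medians tend to zero.

By the triangle inequality, $d_p$ is a $p^{-1/2}$-Lipschitz function of $(\bm h_1,\bm h_2)$. A $C$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $s>0$ with probability at most $e^{-s^2/(2C^2)}$ \cite{ledoux}. Given $\nu$, take $\varepsilon$ from Lemma \ref{lem:conv}. Then \eqref{eq:transfer} gives, for all large $p$,
\[
\P\big(W_2(\mu_{\widehat{\bm\beta},\bm\beta},\mu_*)>\nu\big)
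\le4\sqrt n\ \P(d_p>\varepsilon)\le4\sqrt n\,e^{-p\varepsilon^2/8}.
\]
This proves \eqref{eq:exp}. Pseudo-Lipschitz functions are continuous with at most quadratic growth, so \eqref{eq:main} follows. \hfill\IEEEQED

\section{Concluding Remarks}\label{sec:end}
We have derived the asymptotic characterization of SLOPE from one inequality between the laws of two minimizers and one convex problem in $L^2$. Two questions suggest themselves.
\begin{enumerate}
\item Inequality \eqref{eq:transfer} holds for all Borel sets, including those defined by the number of zero entries. It may therefore also shorten the variable selection analysis of \cite{hulu}, which we have not revisited.
\item Lemma \ref{lem:det} uses the quadratic loss through the Wishart form of its Hessian. It would be useful to have a version of Proposition \ref{prop:comp} for other convex losses.
\end{enumerate}

\appendix

\subsection{Proof of Lemma \ref{lem:kkt}}
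The function $\frac12q_+^2$ is convex and differentiable, with gradient $\theta(av/\|v\|-h)$. At the origin it is $O(\|v\|^2)$, so its gradient there is zero. This gives the optimality condition.

Let $v,v'$ be minimizers with $q(v)>0$. The objective is constant on the segment between them, so its convex summand $\frac12q_+^2$ is affine there. Since $q_+$ is convex, and the square is strictly convex and increasing on $[0,\infty)$, the function $q_+$ is constant on the segment. Thus $q$ is a positive constant there, and the norm is affine there. This forces $v'=sv$ for some $s>0$. Then $q(v)=q(v')=sq(v)$ gives $s=1$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:unique}}
A convex function on $\R^p$ with a unique minimizer has compact sublevel sets. Both losses are nonnegative and vanish at $\bm0$. So both problems have minimizers, and all of them lie in the compact set $\mathcal K=\{f\le f(\bm0)\}$.

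By Lemma \ref{lem:kkt}, a minimizer of $\widetilde Q+f$ either is the only one or minimizes $f$. This gives uniqueness for every $\bm h$.

For $Q+f$, strict convexity shows that $\bm r=\bm G\bm v$ is the same for all minimizers $\bm v$. If $\bm r=\bm0$, then $\bm0\in\partial f(\bm v)$, so $\bm v$ is the minimizer of $f$. For the other case, consider the optimal value
\[
\omega(\bm G)=\min_{\bm v\in\mathcal K}\ \tfrac12\|\bm G\bm v\|^2+f(\bm v).
\]
It is locally Lipschitz, so by Rademacher's theorem it is differentiable at almost every $\bm G$. Fix such a $\bm G$ and a minimizer $\bm v$. The smooth function $\bm X\mapsto\frac12\|\bm X\bm v\|^2+f(\bm v)$ lies above $\omega$ and touches it at $\bm G$. Hence $\nabla\omega(\bm G)=\bm r\bm v^\top$, which determines $\bm v$ when $\bm r\ne\bm0$. \hfill\IEEEQED

\end{document}
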